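# A Union Bound based on the Littlestone Dimension for Relational Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, He, Fang and Zhang derive a VC bound for relational classification from an assumption that describes the losses of one fixed classifier at a time. We ask which classifier sets really satisfy uniform convergence when that assumption holds for every classifier. They are exactly the sets of finite Littlestone dimension, even though the data need not have a martingale structure in any order. We give upper and lower bounds in terms of the sample size, the number of subsets and the dependence strength, and they match up to a logarithmic factor in the dimension. The main tool is a new union bound. If a nonnegative random function reads $n$ values of a classifier and has mean exactly one for every classifier, then its supremum over a set of Littlestone dimension $L$ has mean at most $(n+L^2)^L$. We also show that tail bounds for fixed classifiers give uniform convergence only for the strictly smaller family of sets with positive margin.

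**Keywords:** *Learning Bound, Littlestone Dimension, Signed Prior, Margin, Relational Classification*

## 1. Introduction

Objects in relational data are dependent, and their joint law is hard to specify. Dhurandhar and Dobra [2, 3] therefore place their assumption on the losses of a classifier. The objects fall into $k$ independent subsets. Within a subset, each loss is drawn towards the average of the earlier losses with strength $d$. This yields a tail bound for a fixed classifier.

Wang, He, Fang and Zhang [1] pass from this tail bound to a learning bound. They take a union bound and replace the number of classifiers by the growth function [1, Section 8.3]. However, the patterns counted by the growth function depend on the sample. The classical proof handles this by conditioning on the sample, and an assumption about a fixed classifier does not survive that conditioning. A question remains, which is of interest even when $d=0$:

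> Suppose that the losses of every fixed classifier are i.i.d., and nothing else is known about the data. Over which classifier sets does the empirical risk converge uniformly?

Earlier uniform laws assume something about the objects themselves, such as ergodicity [4] or weak dependence [5, 6]. The closest are the uniform martingale laws of Rakhlin, Sridharan and Tewari [7] and of Alon et al. [8], where the Littlestone dimension $L$ gives the rate $\sqrt{L/N}$. These laws condition on all earlier *objects*, so that all classifiers share one filtration. Here each classifier has only its own filtration, and a common one need not exist (Section 6.1).

In this paper we answer the question for all $k$ and all $d<1$.

1. Uniform convergence holds if and only if the Littlestone dimension is finite. We find the rate for every classifier set, up to a logarithmic factor in the dimension (Theorems 2 and 3). Finite VC dimension is not sufficient.
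2. The replacement step of [1] has a valid counterpart, with the Littlestone dimension in place of the VC dimension and an exact expectation in place of a tail bound (Theorem 1).
3. If only the tail bound is kept, uniform convergence holds if and only if the set has positive margin (Theorem 4). Hence Theorem 2 cannot be deduced from concentration of fixed classifiers.

## 2. Preliminaries

This section fixes the notation, states the dependence assumption and computes the resulting rate function.

### 2.1. Set up

Let $X$ be a countable attribute space. A *dataset* is a random sequence of objects $z_i=(x_i,y_i)\in X\times\{\pm1\}$, $1\le i\le N$, with an arbitrary joint law. The attributes of an object may include features of its neighbours. A *classifier* is any map $g:X\to\{\pm1\}$. Its losses, empirical risk and true risk are

$$\ell_i(g)=1\{g(x_i)\ne y_i\},\qquad \hat R(g)=\frac1N\sum_i\ell_i(g),\qquad R(g)=\mathbb E\hat R(g).$$

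For a nonempty classifier set $\Theta$, let $\Delta(\Theta)=\sup_{h\in\Theta}|\hat R(h)-R(h)|$.

### 2.2. Dependence Measures

Fix $d\in[0,1)$ and a partition of $\{1,\dots,N\}$ into $k$ subsets. Let $J_i$ be the set of indices that precede $i$ in its subset. If $J_i\ne\emptyset$, put $d_i=d$ and let $\bar\ell_i(g)$ be the average of $\ell_j(g)$ over $j\in J_i$. Otherwise put $d_i=\bar\ell_i(g)=0$.

**Definition 1.** A dataset is *$(k,d)$-dependent* if, for every classifier $g$ and every $i$,

$$\mathbb E[\ell_i(g)\mid \ell_1(g),\dots,\ell_{i-1}(g)]=d_i\bar\ell_i(g)+(1-d_i)R(g).\tag{1}$$

This holds when the subsets are independent and every classifier satisfies the hypothesis of [1, Theorem 1] within each of them. It is a property of the data and does not refer to $\Theta$. For $d=0$ it says exactly that every classifier has i.i.d. losses.

For $d>0$ the basic example is Simon's model [9]. There, object $i$ copies a uniformly chosen member of $J_i$ with probability $d_i$, and is otherwise drawn afresh.

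### 2.3. Calculation of the Rate Function

If $i$ is the $p$-th of the $s$ indices in its subset, define

$$b_i=\frac1N\prod_{j=p}^{s-1}\Big(1+\frac dj\Big),\qquad\text{so that}\qquad (s/p)^d\le Nb_i\le e\,(s/p)^d .$$

Let $b_{(1)}\ge\dots\ge b_{(N)}$ be these weights in decreasing order. For integers $t\ge1$, put

$$\Phi(t)=\sum_{i\le t}b_{(i)}+\Big(t\sum_{i>t}b_{(i)}^2\Big)^{1/2}.$$

This expression is familiar from the theory of Rademacher sums [10].

If the subsets have equal sizes, then $Nb_{(i)}\asymp(N/\max(i,k))^d$. Summing gives, for $t\le N$ and up to factors depending only on $d$,

$$\Phi(t)\asymp\sqrt{\frac tN}\times\begin{cases}1,& d<1/2,\\ \sqrt{\ln(eN/\max(t,k))},& d=1/2,\\ (N/\max(t,k))^{d-1/2},& d>1/2.\end{cases}\tag{2}$$

The transition at $1/2$ is known for Simon's model [11]. For an arbitrary partition, the Cauchy–Schwarz inequality gives

$$\Phi(t)\le\Big(2t\sum_i b_i^2\Big)^{1/2}=O_d\big(\sqrt t\,N^{\max(d,3/4)-1}\big).\tag{3}$$

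## 3. Signed Priors of Classifier Sets

A union bound integrates against the counting measure of $\Theta$. In this section we replace that measure by a signed one of small total mass, whose negative part cannot be seen on $n$ points.

**Definition 2** ([12]). Consider a complete binary tree whose internal nodes carry points of $X$, with the two edges below each node labelled $-1$ and $+1$. A set $\Theta$ *shatters* the tree if the labelled points along each root-to-leaf path agree with some $h\in\Theta$. The *Littlestone dimension* $\operatorname{Ldim}\Theta$ is the supremum of the depths of shattered trees, and $\operatorname{Ldim}\emptyset=-1$.

A *cell of width $j$* is the set of all classifiers that take prescribed values at $j$ given points.

**Definition 3.** Let $X$ be finite. A signed measure $w$ on $\{\pm1\}^X$ is *$n$-positive on* a set $D$ if, for every cell $C$ of width at most $n$,

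$$w(D\cap C)\ge 1\{\Theta\cap D\cap C\ne\emptyset\}.$$

It is a *signed prior of order $n$* for $\Theta$ if it is $n$-positive on $\{\pm1\}^X$.

Up to normalization, a signed prior is a pseudo-distribution in the sense of Sherali and Adams [13]. The next lemma is the core of the paper. Its bound does not involve $|X|$.

**Lemma 1.** *Let $X$ be finite, $\operatorname{Ldim}\Theta\le L$ and $n\ge1$. Then $\Theta$ has a signed prior of order $n$ with total mass at most $\prod_{j=1}^L(n+j^2)$.*

The construction uses the predictions of Littlestone's optimal online learner [12]. It also uses a notion close to the irreducibility of Ghazi, Golowich, Kumar and Manurangsi [14].

## 4. Generalization Bounds

We first turn Lemma 1 into a union bound, and then apply it to relational data. The proofs are in the Appendix.

### 4.1. Concentration Inequality

**Theorem 1.** *Let $\operatorname{Ldim}\Theta\le L$ and $n\ge1$. Let $F$ be a nonnegative random function of the classifier, defined on a countable probability space. Suppose that each realization of $F$ depends on the values of the classifier at no more than $n$ points, which may vary with the realization. If $\mathbb EF(g)=1$ for every classifier $g$, then*

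$$\mathbb E\sup_{h\in\Theta}F(h)\le(n+L^2)^L .$$

The exponent is optimal. Let $|X|=n$, let $\Theta$ consist of the classifiers with at most $L$ positive values, and let $F(g)=2^n1\{g=u\}$ for a uniformly random $u$. The left side is then $\sum_{j\le L}\binom nj$.

Theorem 1 is a Sauer lemma for fractional partitions. Suppose that cells $C_t$ of width at most $n$ and weights $c_t\ge0$ satisfy $\sum_t c_t1_{C_t}\equiv1$. Then the cells that meet $\Theta$ have total weight at most $(n+L^2)^L$.

The closest result is due to Alon, Moran, Schefler and Yehudayoff [15]. For pairwise disjoint cells, they obtain a polynomial bound exactly when the Littlestone dimension is finite. For fractional packings, where $\sum_t c_t1_{C_t}\le1$, they obtain one exactly when $\Theta$ is learnable with pure differential privacy, which is a strictly stronger condition. Thus the equality in Theorem 1 cannot be relaxed to an inequality.

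### 4.2. Littlestone Learning Bounds

The main result is the following.

**Theorem 2.** *Let $\operatorname{Ldim}\Theta\le L$ and $0<\delta<1$. Every $(k,d)$-dependent dataset satisfies, with probability at least $1-\delta$,*

$$\Delta(\Theta)\le\sqrt2\,\Phi(t),\qquad t=\Big\lceil L\ln(2N+L^2)+\ln\frac2\delta\Big\rceil .$$

*In particular, if every classifier has i.i.d. losses, then $\Delta(\Theta)\le2\sqrt{t/N}$ with that probability.*

The bound stated in [1] contains a term of order $(1-k/N)d$. By (3), the present bound tends to zero even for a single subset.

Two lemmas lead from Theorem 1 to Theorem 2. The first writes the deviation in terms of the innovations

$$\eta_i(g)=\ell_i(g)-d_i\bar\ell_i(g)-(1-d_i)R(g)\in[-1,1].$$

**Lemma 2.** *For every classifier $g$, we have $\hat R(g)-R(g)=\sum_i b_i\eta_i(g)$.*

The second takes the place of symmetrization and of the growth function.

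**Lemma 3.** *Under the hypotheses of Theorem 2, for all $I\subseteq\{1,\dots,N\}$ and $\lambda\in\mathbb R$,*

$$\mathbb E\sup_{h\in\Theta}\exp\Big(\lambda\sum_{i\in I}b_i\eta_i(h)\Big)\le(2N+L^2)^L\exp\Big(\frac{\lambda^2}2\sum_{i\in I}b_i^2\Big).$$

## 5. Feasibility Analysis

We now examine whether the bound can be tightened and whether its assumption can be weakened.

### 5.1. Tightness of the Bound

**Theorem 3.** *Let $\operatorname{Ldim}\Theta\ge L\ge1$. For every partition and every $d<1$, there is a $(k,d)$-dependent dataset with identically distributed objects such that*

$$\mathbb E\Delta(\Theta)\ge\frac{1-d}{4e}\,\Phi(L).$$

The construction combines Simon's model with the tree walk of Ben-David, Pál and Shalev-Shwartz [16].

**Corollary 1.** *Fix $d<1$. Then $\mathbb E\Delta(\Theta)\to0$ as $N\to\infty$, uniformly over all partitions and all $(k,d)$-dependent datasets, if and only if $\operatorname{Ldim}\Theta<\infty$.*

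Sufficiency follows from (3) and Theorem 2 with $\delta=1/N$. Necessity follows from Theorem 3 with $L=N$, because $\Phi(N)\ge1$.

Thresholds on the rationals have VC dimension one and infinite Littlestone dimension. So (1) implies no vanishing bound in terms of the VC dimension, even for $k=N$ and $d=0$. In particular, it does not justify the growth function step of [1].

### 5.2. Learning from Tail Bounds Alone

Call a dataset *Hoeffding* if $\mathbb P(|\hat R(g)-R(g)|\ge t)\le2e^{-2Nt^2}$ for every classifier $g$ and every $t\ge0$. This is the conclusion of [1, Theorem 1] in its most favourable case.

**Definition 4.** A set $\Theta$ has *margin* $\gamma>0$ if, for each finite $X_0\subseteq X$, there are Euclidean unit vectors $p_x$ and $q_h$ with $h(x)\langle q_h,p_x\rangle\ge\gamma$ for all $x\in X_0$ and $h\in\Theta$.

**Theorem 4.** *We have $\mathbb E\Delta(\Theta)\to0$ uniformly over Hoeffding datasets if and only if $\Theta$ has positive margin. More precisely:*

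*(a) If $\Theta$ has margin $\gamma$, then for each $\varepsilon>0$ there is $K=K(\gamma,\varepsilon)$ such that every dataset satisfies*

$$\mathbb E\Delta(\Theta)\le\varepsilon+K\sup_g\sqrt{\operatorname{Var}\hat R(g)} .$$

*(b) If $\Theta$ has no positive margin, then for every $N$ there is an exchangeable Hoeffding dataset with $\Delta(\Theta)\ge1/3$ almost surely.*

The proof uses Grothendieck's inequality and duality, as in Linial and Shraibman's comparison of margin and discrepancy [17].

## 6. Examples

### 6.1. A Dataset with No Martingale Order

Let $y_1,y_2,y_3$ be independent fair signs, with indices taken modulo 3. Give each object a flag computed from its neighbours:

$$x_i=\big(i,\ 1\{y_{i+1}=-1,\ y_{i+2}=+1\}\big).$$

This rule is the non-causal process of Araújo, Feix, Baumeler and Wolf [18].

Any two distinct label vectors $y,y'$ have an index $i$ with $y_i\ne y_i'$ and $x_i=x_i'$:

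- If they differ in one place, take that place.
- If they differ in two places, say 1 and 2, take $i=1$ when $y_3=-1$ and $i=2$ otherwise.
- If they differ in all three, take an $i$ with $y_{i+1}=y_{i+2}$.

Thus, for every classifier, the map from labels to losses is a bijection, and the losses are i.i.d. Yet whichever object is revealed first, its flag is 1 with probability $1/4$, and it then determines the whole dataset. So (1) fails in every order if we condition on objects instead of losses.

### 6.2. The Identity Must Be Exact

Let $X$ be the disjoint union of the planes $\mathbb F_q^2$, and let $\Theta$ consist of the $\pm1$ indicators of lines. Two positive points determine the classifier, so $\operatorname{Ldim}\Theta\le2$ and Theorem 2 applies.

Now let $h$ be a uniformly random non-vertical line in $\mathbb F_q^2$. Let $\mu$ spread mass $1/2$ uniformly over the line and mass $1/2$ over the rest of that plane. For any $g$,

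$$\sum_x\mu(x)h(x)g(x)=\frac q{2(q-1)}\big(\text{mean of }g\text{ on the line}-\text{mean of }g\text{ on the plane}\big).$$

The points of the line in the $q$ columns are uniform and pairwise independent, so this quantity has second moment at most $1/q$. For large $q$, the last step of Section 8.7 gives a Hoeffding dataset with $\Delta(\Theta)\ge1/3$. On it, the losses of every classifier are as close to i.i.d. in total variation as we wish.

### 6.3. The Identity Must Hold Outside the Set

Let $X=\{0,\dots,2^N\}$, and for $1\le j\le2^N$ let $h_j$ be positive only at $j$. This set has Littlestone dimension one. Draw $j$ uniformly, and independently draw a uniform label vector that is not all negative. Put $x_i=j$ if $y_i=+1$, and $x_i=0$ otherwise.

The loss vector of a fixed member of the set is zero with probability $2^{-N}$, and is otherwise a uniform nonzero vector. Its losses are therefore i.i.d. fair bits. Nevertheless, $\hat R(h_j)=0$ for the drawn $j$.

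## 7. Conclusion

An assumption on the losses of individual classifiers does support a learning bound for relational data, and the Littlestone dimension governs that bound. For subsets of equal size, the worst-case deviation is given by (2), with $t$ between $L$ and order $L\ln N$. If only the tail bound is kept, the governing condition becomes positive margin. We have not determined whether the logarithm in Theorem 2 can be removed, as it can for martingales [8].

## 8. Appendix

### 8.1. A. Proof of Lemma 1

Two facts follow directly from Definition 3.

- **(P1)** If $w$ is $a$-positive on each of several disjoint sets, then it is $a$-positive on their union.
- **(P2)** Let $w$ be $a$-positive on $D$, and let $B$ be a cell of width at most $j\le a$. Then $w$ is $(a-j)$-positive on $D\cap B$, and $0\le w(D\cap B)\le w(D)$.

For $0\le r\le L$, write $m=L-r$. Call a cell $D$ an *$r$-cell* if its width is at most $m$ and $\operatorname{Ldim}(\Theta\cap D)\le r$. Put

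$$n_r=n+\frac{m(m+1)}2,\qquad Q_0=1,\qquad Q_r=(n_r+2m+1)Q_{r-1}.$$

We construct signed measures $w_r$ such that *$w_r$ is $n_r$-positive on every $r$-cell and gives it mass at most $Q_r$*. This proves the lemma, because the whole space is an $L$-cell, $n_L=n$, and $n_r+2m+1\le n+(m+1)^2$.

Let $w_0$ be the counting measure of $\Theta$. A $0$-cell contains at most one member of $\Theta$, so $w_0$ has the required properties.

Now let $r\ge1$, and write $w=w_{r-1}$ and $Q=Q_{r-1}$. Note that $n_{r-1}=n_r+m+1$. Call a classifier *new* if it lies in no $(r-1)$-cell.

*Step 1: centres.* Let $D$ be an $r$-cell. A point $x$ not fixed by $D$ splits $D$ into two halves. At least one half is an $(r-1)$-cell, since otherwise $\operatorname{Ldim}(\Theta\cap D)\ge r+1$. We can therefore choose a *centre* $f_D\in D$ such that, for every $x\in X$, the set

$$D_x=\{g\in D:g(x)\ne f_D(x)\}$$

is an $(r-1)$-cell or is empty. No member of $D$ other than $f_D$ is new.

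Let $B\ni f_D$ be a cell that fixes the points $a_1,\dots,a_j$, where $j\le n_{r-1}$. Then $D\setminus B$ is the disjoint union, over $i\le j$, of the sets $D_{a_i}\cap\{g=f_D\text{ on }a_1,\dots,a_{i-1}\}$. By the induction hypothesis, (P1) and (P2),

$$0\le w(D\setminus B)\le jQ,\qquad\text{and } w\text{ is }(n_{r-1}-j)\text{-positive on }D\setminus B.\tag{4}$$

*Step 2: the measure.* For each new classifier $f$ that lies in some $r$-cell, fix one such cell $U_f$. With $\delta_f$ the unit mass at $f$, define

$$w_r=w+\sum_f\big(T-w(U_f)\big)\delta_f,\qquad T=(n_r+m+1)Q .$$

The added masses may be negative. On any set that contains no new classifier, $w_r$ agrees with $w$. It remains to check each $r$-cell $D$.

*Step 3: the centre of $D$ is not new.* Then $w_r=w$ on all subsets of $D$, and $f_D$ lies in some $(r-1)$-cell $B$, whose width is at most $m+1$.

By (4), $w$ is $n_r$-positive on $D\setminus B$, with mass at most $(m+1)Q$. By (P2) applied to the $(r-1)$-cell $B$, it is $n_r$-positive on $B\cap D$, with mass at most $Q$. Hence it is $n_r$-positive on $D$, with mass at most $(m+2)Q\le Q_r$.

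*Step 4: the centre $f$ of $D$ is new.* Then $f$ is also the centre of $U=U_f$, and

$$w_r(D)=w(D)+T-w(U)=T+w(D\setminus U)-w(U\setminus D).$$

By (4), applied to $D$ and to $U$, both $w(D\setminus U)$ and $w(U\setminus D)$ lie in $[0,mQ]$. Hence

$$(n_r+1)Q\le w_r(D)\le Q_r .$$

Let $C$ be a cell of width at most $n_r$. If $f\notin C$, then $C$ prescribes the value $-f(x)$ at some $x$. So $D\cap C=D_x\cap C$, this set contains no new classifier, and the induction hypothesis gives the required inequality. If $f\in C$, then (4) gives

$$w_r(D\cap C)=w_r(D)-w(D\setminus C)\ge(n_r+1)Q-n_rQ\ge1 .$$

This completes the induction. ∎

### 8.2. B. Proof of Theorem 1

Put $Q=(n+L^2)^L$, and take finite sets $X_1\subseteq X_2\subseteq\cdots$ with union $X$. Lemma 1 gives a signed prior $w^{(j)}$ of order $n$ and mass at most $Q$ for the restriction of $\Theta$ to $X_j$.

By (P2), every cell of width at most $n$ has weight in $[0,Q]$ as soon as its points lie in $X_j$. There are countably many such cells, so along a subsequence all their weights converge. For a function $\varphi$ that depends on at most $n$ points, define $\Lambda\varphi=\lim_j\int\varphi\,dw^{(j)}$ along this subsequence. Then

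$$\Lambda\varphi\ge\sup_{h\in\Theta}\varphi(h)\ \text{ if }\varphi\ge0,\qquad|\Lambda\varphi|\le Q\|\varphi\|_\infty .$$

Let $u$ be a uniformly random classifier, and let $\chi_S(g)=\prod_{x\in S}g(x)$. Expand

$$F=\sum_{|S|\le n}\hat F(S)\chi_S,\qquad\hat F(S)=\mathbb E_u[F(u)\chi_S(u)].$$

Since $\mathbb EF(g)=1$ for every $g$, we have $\mathbb E\hat F(S)=1\{S=\emptyset\}$. Each realization has at most $2^n$ nonzero coefficients, and $|\hat F(S)|\le\hat F(\emptyset)$ because $F\ge0$. So $\mathbb E\sum_S|\hat F(S)|\le2^n$, and Fubini's theorem gives

$$\mathbb E\sup_{h\in\Theta}F(h)\le\mathbb E\Lambda F=\sum_S\mathbb E\hat F(S)\,\Lambda\chi_S=\Lambda1\le Q.\qquad∎$$

### 8.3. C. Proof of Lemma 2

Fix $g$ and a subset of size $s$. Let $S_p$ be the sum of $\ell_i(g)-R(g)$ over its first $p$ indices, and let $\eta^{(p)}$ be the innovation at its $p$-th index. Then $S_1=\eta^{(1)}$ and $S_{p+1}=(1+d/p)S_p+\eta^{(p+1)}$. Hence

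$$S_s=\sum_{p=1}^s\eta^{(p)}\prod_{j=p}^{s-1}(1+d/j).$$

Sum over the subsets and divide by $N$. ∎

### 8.4. D. Proof of Lemma 3

Let $z_1',\dots,z_N'$ be independent copies of $z_1$, independent of the dataset, with losses $\ell_i'(g)$. By (1) with $i=1$, we have $\mathbb E\ell_i'(g)=R(g)$. Put

$$\xi_i(g)=\ell_i(g)-d_i\bar\ell_i(g)-(1-d_i)\ell_i'(g),\qquad F(g)=\prod_{i\in I}\big(1+\xi_i(g)\tanh(\lambda b_i)\big).$$

Since $|\xi_i|\le1$, the function $F$ is nonnegative. It reads $g$ at no more than $2N$ points.

For fixed $g$, condition (1) makes the $\xi_i(g)$ martingale differences in the filtration generated by the pairs $(\ell_i(g),\ell'_i(g))$. Hence $\mathbb EF(g)=1$, and Theorem 1 gives $\mathbb E\sup_{h\in\Theta}F(h)\le(2N+L^2)^L$.

For $|\xi|\le1$, convexity gives $e^{a\xi}\le\cosh(a)(1+\xi\tanh a)$, and $\cosh a\le e^{a^2/2}$. Therefore

$$\exp\Big(\lambda\sum_{i\in I}b_i\xi_i(g)\Big)\le F(g)\exp\Big(\frac{\lambda^2}2\sum_{i\in I}b_i^2\Big).$$

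This proves the lemma with $\xi_i$ in place of $\eta_i$. Since $\eta_i(g)$ is the conditional mean of $\xi_i(g)$ given the dataset, Jensen's inequality completes the proof. ∎

### 8.5. E. Proof of Theorem 2

Let $I$ be the set of indices left after removing the $t$ largest weights, and put $\sigma^2=\sum_{i\in I}b_i^2$. By Lemma 2,

$$\Delta(\Theta)\le\sum_{i\le t}b_{(i)}+\sup_{h\in\Theta}\Big|\sum_{i\in I}b_i\eta_i(h)\Big| .$$

If $I$ is empty, we are done. Otherwise apply Lemma 3 with $\lambda=\pm\sqrt{2t}/\sigma$. By Markov's inequality, the supremum exceeds $\sigma\sqrt{2t}$ with probability at most $2(2N+L^2)^Le^{-t}\le\delta$. The last assertion follows from (3), since $b_i=1/N$ when $d=0$. ∎

### 8.6. F. Proof of Theorem 3

*Construction.* Fix a shattered tree of depth $L$. Make the following choices for each $i$, all independently:

- declare $i$ *fresh* with probability $1-d_i$, and otherwise give it a uniform parent in $J_i$;
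- draw a uniform level $\tau_i\in\{1,\dots,L\}$;
- draw a fair sign $\epsilon_i$.

We call the choices of the first kind the *genealogy*. If $i$ is fresh, let $W_i$ be the number of its descendants, itself included. Otherwise let $W_i=0$.

Put $S_l=\sum_{i:\tau_i=l}W_i\epsilon_i$, and let $s_l$ be its sign, with ties broken by independent fair coins. Let $a_l$ be the point of the tree reached by following $s_1,\dots,s_{l-1}$. Put $\tilde z_i=(a_{\tau_i},\epsilon_i)$. Finally, let $z_i=\tilde z_i$ if $i$ is fresh, and otherwise let $z_i$ copy its parent.

*Verification of (1).* Condition on the genealogy and the levels, and reveal the signs level by level. The point $a_l$ is known before the signs of level $l$ are revealed. So the losses of any fixed $g$ on $\tilde z_1,\dots,\tilde z_N$ are i.i.d. fair bits, and they are independent of the genealogy.

The losses $\ell_1(g),\dots,\ell_{i-1}(g)$ depend only on the first $i-1$ of these bits and the first $i-1$ choices of the genealogy. Hence (1) holds, with $R(g)=1/2$.

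Under the same conditioning, $s_1,\dots,s_{\tau_i-1},\epsilon_i$ are independent fair signs. Thus every object has the same law: a uniform level, a uniform node on that level, and a fair label.

*The deviation.* Some $h\in\Theta$ satisfies $h(a_l)=s_l$ for all $l$. For this classifier,

$$R(h)-\hat R(h)=\frac1{2N}\sum_l|S_l| .$$

When a subset grows from $j$ to $j+1$ objects, the expected size of each existing family is multiplied by $1+d/j$. Hence $\mathbb EW_i=(1-d_i)Nb_i$.

Put $\zeta_i=\epsilon_i1\{\tau_i=1\}$. The quantity $\mathbb E|\sum_i c_i\zeta_i|$ is even and convex in each $c_i$, so it is nondecreasing in each $|c_i|$. Jensen's inequality over the genealogy therefore gives

$$\mathbb E\Delta(\Theta)\ge\frac L{2N}\,\mathbb E|S_1|\ge\frac{1-d}2\,M,\qquad M=L\,\mathbb E\Big|\sum_i b_i\zeta_i\Big| .$$

Let $A$ and $B$ be the first and second terms of $\Phi(L)$. Keep only the weights that occur in $A$, and consider the event that exactly one of their $\zeta_i$ is nonzero. This gives $M\ge(1-1/L)^{L-1}A\ge A/e$.

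If $B>A$, keep only the other weights, each of which is at most $A/L<B/L$. The resulting sum $S$ satisfies $\mathbb ES^2=(B/L)^2$ and $\mathbb ES^4\le4(B/L)^4$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac B{2L}.$$

In all cases $M\ge\max(A,B)/e\ge\Phi(L)/(2e)$. ∎

### 8.7. G. Proof of Theorem 4

Hoeffding datasets satisfy $\operatorname{Var}\hat R(g)\le1/N$, so it suffices to prove (a) and (b).

**(a)** We use the positive semidefinite form of Grothendieck's inequality [19]. For a finite positive semidefinite matrix $A$ and unit vectors $p_x$, it states that

$$\sum_{x,x'}A_{xx'}\langle p_x,p_{x'}\rangle\le\frac\pi2\max_{g(x)=\pm1}\ \sum_{x,x'}A_{xx'}g(x)g(x').$$

Since $\ell_i(g)=(1-y_ig(x_i))/2$, we can write $\hat R(g)-R(g)=\sum_xv_xg(x)$ for a random vector $v$ with $\|v\|_1\le1$. Put $\sigma^2=\sup_g\operatorname{Var}\hat R(g)$, and fix a finite $X_0\subseteq X$. The sum $\sum_{x\in X_0}v_xg(x)$ is the average of the full sums for $g$ and for $g$ negated outside $X_0$. Its second moment is therefore at most $\sigma^2$.

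Choose a polynomial $\sum_jc_jt^j$ that is within $\varepsilon$ of $\operatorname{sign}t$ for $\gamma\le|t|\le1$. With the vectors of Definition 4, every $h\in\Theta$ satisfies

$$\Big|\sum_{x\in X_0}v_xh(x)\Big|\le\varepsilon+\sum_j|c_j|\,\Big\|\sum_{x\in X_0}v_x\,p_x^{\otimes j}\Big\| .$$

Apply Grothendieck's inequality with $A_{xx'}=\mathbb E v_xv_{x'}$. It shows that each norm has mean at most $\sigma\sqrt{\pi/2}$. Letting $X_0$ increase to $X$ proves (a) with $K=\sqrt{\pi/2}\sum_j|c_j|$.

**(b)** Fix a small $\gamma>0$ and a finite set $X_0$ on which margin $\gamma$ is impossible. For $h\in\Theta$ and a probability measure $\mu$ on $X_0$, put

$$\rho_{h,\mu}(g)=\sum_x\mu(x)h(x)g(x).$$

Let $\nu$ be any distribution on $\{\pm1\}^{X_0}$. The functions $p_x:g\mapsto g(x)$ are unit vectors in $L^2(\nu)$. Suppose that $\mathbb E_\nu\rho_{h,\mu}^2\ge\gamma^2$ for all pairs $(h,\mu)$. Then, for each $h$, the convex hull of the vectors $h(x)p_x$ is at distance at least $\gamma$ from the origin. Taking $q_h$ to be its normalized nearest point would give margin $\gamma$, a contradiction.

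So every $\nu$ admits a pair with $\mathbb E_\nu\rho_{h,\mu}^2<\gamma^2$. By the minimax theorem, there is a random pair $(h,\mu)$ such that

$$\mathbb E\,\rho_{h,\mu}(g)^2\le\gamma^2\quad\text{for every }g .$$

*The dataset.* Given the pair, draw $x_1,\dots,x_N$ independently from $\mu$ and put $y_i=h(x_i)$. This dataset is exchangeable. Given the pair, the losses of $g$ are i.i.d. with mean $(1-\rho_{h,\mu}(g))/2$. Hence $|R(g)-1/2|\le\gamma/2$, and the losses of $g$ are within total variation distance $N\gamma/2$ of i.i.d. fair bits. Since $\hat R(h)=0$, we get $\Delta(\Theta)\ge1/3$ when $\gamma\le1/3$.

It remains to check the Hoeffding property. Let $G(t)$ be the probability that the mean of $N$ fair bits differs from $1/2$ by at least $t$. Because $\cosh a<e^{a^2/2}$ for $a\ne0$, we have $G(t)<2e^{-2Nt^2}$ on $[0,1]$. Since $G$ is upper semicontinuous, the gap is at least some $\kappa>0$ depending only on $N$. For $t\in[0,1]$, this gives

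$$\mathbb P(|\hat R(g)-R(g)|\ge t)\le G\big((t-\gamma)_+\big)+N\gamma\le2e^{-2N(t-\gamma)_+^2}-\kappa+N\gamma .$$

For small enough $\gamma$, the right side is at most $2e^{-2Nt^2}$ throughout $[0,1]$. For $t>1$ the left side is zero. ∎
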